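# Borrowing Actions From the Future: Optimal Rates for Learning Arbitrary Policies in Slowly Varying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-free agent cannot return to a visited state to draw a second transition or to try a second action. Zhu and Ying proposed to borrow the missing sample from later steps of the trajectory when the dynamics vary slowly. We show that slow variation suffices to learn the best policy in any given class $\Pi$. The policies may be discontinuous, and no value function, density ratio or model has to be representable. If the effect of an action depends on its timing with smoothness $\kappa$, then $\eta^{-2-1/\kappa-o(1)}\log|\Pi|$ episodes of fixed duration give accuracy $\eta$, whatever the time step and the state space. This exponent is optimal. For Lipschitz dynamics with nondegenerate noise, the dimension-free exponent is exactly $4$. For degenerate systems with noisy actuators and finitely generated brackets, including all real-analytic ones on a torus, it is $2$. Without slow variation, no dimension-free polynomial bound holds.

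## 1. Introduction

In reinforcement learning (RL) with a continuous state space, the agent passes through each state once and never sees what else could have happened there. In prediction, this causes the double sampling problem. In control, it prevents the agent from comparing the actions of different policies at the same state.

**Background.** Bellman residual minimization (Baird, 1995) needs two independent successors of one state. Zhu and Ying (2020) observed that, if the transition kernel changes slowly, a later step can stand in for the missing one. They called this *borrowing from the future* (BFF), and Zhu, Izzo and Ying (2020) carried it over to Q-learning. These works compare BFF with unbiased stochastic gradient descent (SGD). They leave open the question behind the method: does slow variation allow one to learn a good policy with no simulator, no model and an arbitrary nonlinear approximator?

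The standard form of this question is *agnostic policy learning*: given a class $\Pi$, find a policy within $\eta$ of its best member. Trajectory trees and importance sampling do this at a cost exponential in the number $H$ of steps (Kearns et al., 1999). That cost is unavoidable in general (Krishnamurthy et al., 2016), even with a simulator and bounded coverability (Krishnamurthy et al., 2025). A physical system run for time $T$ with step $\epsilon$ has $H=T/\epsilon$, so these bounds explode as $\epsilon\to0$.

**Related work.** Known agnostic guarantees restrict the policy class (Jia et al., 2023) or the rank of the kernel (Sekhari et al., 2021). For diffusions, Mou (2026) proves oracle inequalities under uniform ellipticity, with errors that include the approximation errors of the value and advantage classes. Yao et al. (2026) give guarantees from one-step off-policy data. Blanchet et al. (2026) obtain regret uniform in $\epsilon$ under conditions on fitted critics, which they verify for linearly parametrized drifts. To our knowledge, no polynomial bound uniform in $\epsilon$ was known for arbitrary measurable policies and nonparametric dynamics in arbitrary dimension.

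**Contributions.** We define $\kappa$-slow Markov decision processes (MDPs) on general state spaces and determine the optimal exponent of agnostic learning for them. Up to $N^{o(1)}$ and the dependence on $\log|\Pi|$, the error after $N$ episodes is $N^{-\kappa/(2\kappa+1)}$. This is the rate of nonparametric regression in one variable, and that variable is time. We then show that the controlled version of the model of Zhu and Ying is slow, with constants free of the dimension. So are many underactuated systems that satisfy neither ellipticity nor Hörmander's condition.

**Organization.** Section 2 describes the models and the main ideas. Section 3 gives the algorithms, Section 4 the upper and lower bounds, and Section 5 some examples. All proofs are in the appendices.

## 2. Models and key ideas

Consider an MDP with $A$ actions, one of which is labelled $0$. Let $P_a$ be the transition operator of action $a$, and put
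$$P=P_0,\qquad B_a=P_a-P .$$
An episode consists of the steps $0,\dots,H$, where $H\le T/\epsilon$ and $T\ge1$. It ends with a reward $r_H\in[0,1]$ whose conditional mean $r(s_H,a_H)$ is unknown and merely measurable. Discounted rewards are treated in Section 4.3.

A policy is any measurable family of action probabilities $\pi_m(a|s)$, and its value is $V^\pi(s)=\mathbb E^\pi[r_H\mid s_0=s]$. We write $\|\cdot\|$ for the supremum norm and the induced operator norm. We take $1/\epsilon$ to be a power of two, which only fixes the unit of time.

Two models are of particular interest.

- In the *nondegenerate* model, $s_m\in\mathbb R^d$ and
$$s_{m+1}=s_m+\alpha(s_m,a_m)\epsilon+\sigma(s_m)\sqrt\epsilon\,Z_m,\qquad Z_m\sim N(0,I_d).\tag{2.1}$$
This is the model of Zhu and Ying with an action in the drift. Put $b=\alpha(\cdot,0)$ and $g_a=\alpha(\cdot,a)-b$.

- In the *degenerate* model, each action is held for time $\epsilon$ in the Stratonovich equation
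$$ds_t=\Big(U_0(s_t)+\sum_{i=1}^{d'}u_i(s_t,a)U_i(s_t)\Big)dt+\sum_{i=1}^{d'}U_i(s_t)\circ dW^i_t .\tag{2.2}$$
The vector fields $U_i$ and the functions $u_i(\cdot,a)$ are of class $C_b^\infty$ on $\mathbb R^d$, and $u_i(\cdot,0)=0$. Noise is required only in the directions in which the agent acts.

**Assumption 2.1.** In (2.1), $b$ and $\sigma$ are $C^1$. For all unit vectors $v$, the quantities $|\partial_vb|$, $\|\partial_v\sigma\|_F$, $\|\sigma^{-1}\|_{\rm op}$ and $|g_a|$ are at most $L$. When action $0$ is played throughout,
$$\mathbb E\big[|g_a(s_j)-g_a(s_0)|\,\big|\,s_0\big]\le L\sqrt{j\epsilon},\qquad j\le1/\epsilon .\tag{2.3}$$

Condition (2.3) holds if $g_a$ is constant. It also holds, for a suitable $L$, if $g_a$ is Lipschitz and $|b|$ and $\|\sigma\|_F$ are bounded.

For (2.2), call $U_1,\dots,U_{d'}$ *brackets* of weight $1$. If $W$ is a bracket of weight $w$, then $[W,U_i]$ is a bracket of weight $w+1$ for $i\ge1$, and of weight $w+2$ for $i=0$.

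**Assumption 2.2.** In (2.2), finitely many brackets generate all brackets as a module over $C_b^\infty$.

This is the UFG condition of Kusuoka and Stroock (1987). It follows from the uniform Hörmander condition. It also holds for all periodic real-analytic fields, because the ring of analytic functions on a torus is Noetherian (Frisch, 1967).

### 2.1 Main ideas and results

Let $B^\pi_m=\sum_a\pi_m(a|\cdot)B_a$ and $r^\pi=\sum_a\pi_H(a|\cdot)r(\cdot,a)$. Expanding $V^\pi=(P+B_0^\pi)\cdots(P+B_{H-1}^\pi)r^\pi$ gives
$$V^\pi=\sum_{k\ge0}\ \sum_{0\le m_1<\dots<m_k<H}P^{m_1}\prod_{i=1}^k\big(B^\pi_{m_i}P^{n_i-1}\big)r^\pi,\qquad n_i=m_{i+1}-m_i,\tag{2.4}$$
where $m_{k+1}=H$ and products are ordered from left to right. Each factor describes what would have changed had the policy's action been played at $s_{m_i}$. This is the sample that the agent lacks.

We ask the policy for its action now, and borrow the effect of that action from the near future. The effect of an action delayed by $j$ steps is the *response*
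$$R_{a,n}(j)=P^jB_aP^{n-1-j},\qquad 0\le j<n .$$

**Definition 2.3.** Let $\kappa>0$. The MDP is *$\kappa$-slow* with constant $K$ if the following hold for every action $a$, state $s$, integer $1\le n\le1/\epsilon$ and measurable $f$ with $\|f\|\le1$.

1. $|R_{a,n}(0)f(s)|\le K\sqrt{\epsilon/n}$.
2. For each integer $1\le h\le n/2$, some polynomial $p$ of degree less than $\kappa$ satisfies
$$\max_{0\le j<h}|R_{a,n}(j)f(s)-p(j)|\le K\sqrt{\epsilon/n}\,(h/n)^\kappa .$$

The definition involves neither the policies nor the reward.

Measuring the response on random blocks of $h$ steps costs a variance of about $(h\epsilon)^{-1}$ and a bias of about $(h\epsilon)^\kappa$. For the terms with $k=1$, bias $\eta$ therefore costs variance $\eta^{-1/\kappa}$. The difficulty is that more and more factors matter as $\eta\to0$, and paying this price for each of them is not polynomial. We write each factor as a telescoping sum over block lengths and keep only the products whose total cost lies within one budget. The price is then paid once.

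The resulting numbers of episodes, for fixed $T$, are as follows. Here $\delta>0$ is arbitrary.

| Dynamics | Sufficient, per unit of $\log\lvert\Pi\rvert$ | Necessary in the worst case |
|---|---|---|
| $\kappa$-slow | $\eta^{-2-1/\kappa-\delta}$ | $\eta^{-2-1/\kappa}$ |
| Assumption 2.1 | $\eta^{-4-\delta}$ | $\eta^{-4}$ |
| Assumption 2.2 | $\eta^{-2-\delta}$ | $\eta^{-2}$, as for estimating a mean |
| Assumption 2.1 without (2.3) | no polynomial bound | $\epsilon^{-k}$ at an accuracy $\eta_k$, for every $k$ |

### 2.2 Discussion on related work

The idea of replacing a missing transition by a later one is due to Zhu and Ying. They borrow a state increment, which is slightly correlated with the present step. We borrow the response to a random action chosen by the agent, which is exactly independent of the past. We estimate values directly and do not estimate the squared Bellman residual.

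Several other ingredients are known.

- Expansions like (2.4) are used by Tang et al. (2020) and Farias et al. (2022). With stepwise importance ratios, the variance of the $k$-th term is of order $H^k$.
- Munos (2006) and Tallec et al. (2019) noted the failure of stepwise randomization as $\epsilon\to0$. Correlated and pink exploration noise is an established empirical remedy (Korenkevych et al., 2019; Eberhard et al., 2023). Our exploration resembles Voss's construction of pink noise (Gardner, 1978).
- Telescoping under a joint budget comes from multilevel and multi-index Monte Carlo (Giles, 2008; Haji-Ali et al., 2016).

## 3. Algorithms

### 3.1 Exploration

A *block* is an interval of steps $I=[ih,(i+1)h)$, where $i\ge0$ and $h\in\{1,2,4,\dots,1/\epsilon\}$. Let
$$p_h=\tfrac12\Big(1+\log_2\frac1{h\epsilon}\Big)^{-2},\qquad\text{so that}\quad\sum_hp_h<1 .$$

**Algorithm 1 [Block exploration].** Draw $\rho$ uniformly from $[0,1]$. Give each block $I$ an independent, uniformly random action $\xi_I$, its *label*. At step $m<H$, with probability $\rho p_h$, play the label of the block of length $h$ that contains $m$. With the remaining probability, play $0$. At step $H$, play a uniformly random action.

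This rule does not depend on $\Pi$, $\kappa$, $\eta$ or the observed states.

### 3.2 Evaluation

Let $q=\lceil\kappa\rceil$. Given $m$ and $h$, let $I_1,\dots,I_q$ be the first $q$ blocks of length $h$ that start at or after $m$. There are weights $w_{m,h}(I_i)$ such that
$$\sum_{i}w_{m,h}(I_i)\sum_{j\in I_i}p(j)=p(m)\quad\text{if }\deg p<q,\qquad|w_{m,h}|\le C_q/h .\tag{3.1}$$
Appendix C.1 gives a formula. All other blocks have weight zero. For $q=1$ the weight is $1/h$, and for $h=1$ only the block $\{m\}$ has nonzero weight. The *borrowed score* of $\pi$ is
$$X_h(m)=\frac A{p_h}\sum_Iw_{m,h}(I)\big(\pi_m(\xi_I|s_m)-\mathbf 1\{\xi_I=0\}\big).$$

For a power of two $\ell$, put $\bar\ell=\min(\ell,1/\epsilon)$. Let $h^*(\ell)$ be the largest power of two not exceeding $\max\{1,\bar\ell/(2q+2)\}$. A *type* is a pair $(\ell,h)$ of powers of two with $h\le h^*(\ell)$. Its score and its cost are
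$$X_{\ell,h}=\begin{cases}X_h-X_{2h},&h<h^*(\ell),\\X_h,&h=h^*(\ell),\end{cases}\qquad c(\ell,h)=\frac{\bar\ell}{h}\,(\bar\ell\epsilon)^{-1/(4\kappa)} .$$

**Algorithm 2 [BFF-action].** Fix a budget $\Lambda\ge1$ and an order $J$. From one episode of Algorithm 1, form $S_0=1$ and
$$S_k=\sum_{0\le m_1<\dots<m_k<H}\ \sum_{h_1,\dots,h_k}\mathbf 1\Big\{\prod_ic(\ell_i,h_i)\le\Lambda\Big\}\prod_{i=1}^kX_{\ell_i,h_i}(m_i).$$
Here $\ell_i$ is the power of two with $\ell_i\le m_{i+1}-m_i<2\ell_i$, and each $(\ell_i,h_i)$ is a type. Output
$$Y^\pi=A\,\pi_H(a_H|s_H)\,r_H\sum_{k=0}^J\chi_k(\rho)S_k ,$$
where $\chi_k$ is the polynomial of degree at most $J$ with $\int_0^1\chi_k(\rho)\rho^j\,d\rho=\mathbf 1\{j=k\}$ for $0\le j\le J$.

The factor $\chi_k$ removes the influence of the other exploratory actions. The sums $S_k$ can be computed by a recursion over time and accumulated cost, in time polynomial in $H$, $J$ and $\log\Lambda$.

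## 4. Error estimates

### 4.1 Difference between present and future responses

**Lemma 4.1.** Under Assumption 2.1, the model (2.1) is $\frac12$-slow, with $K$ depending only on $L$.

*Proof.* See Appendix A.

**Lemma 4.2.** Under Assumption 2.2, the model (2.2) is $\kappa$-slow for every $\kappa>0$. The constant $K$ depends on $\kappa$ and the coefficients, but not on $\epsilon$.

*Proof.* See Appendix B.

### 4.2 Difference between the estimate and the value

For the next two theorems, fix $\delta>0$ and put $\omega=1/\kappa+\delta$. The MDP is $\kappa$-slow with constant $K$, and $C$ depends only on $\kappa$, $K$, $A$ and $\delta$.

**Theorem 4.3.** For each $\eta\in(0,1)$ there are $\Lambda$ and $J$, depending only on $\kappa$, $\delta$ and $\eta$, such that for every policy $\pi$ and state $s$,
$$\big|\mathbb E[Y^\pi\mid s_0=s]-V^\pi(s)\big|\le e^{CT}\eta,\qquad\mathbb E[(Y^\pi)^2\mid s_0=s]\le e^{CT}\eta^{-\omega}.$$

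In particular, let $V(s;\theta)$ be any differentiable approximator. Then $(V(s_0;\theta)-Y^\pi)\nabla_\theta V(s_0;\theta)$ is a stochastic gradient of $\frac12(V(s_0;\theta)-V^\pi(s_0))^2$, with bias at most $e^{CT}\eta|\nabla_\theta V|$. Off-policy prediction thus reduces to plain SGD, with no second sample and no second network.

*Proof.* See Appendix C.

### 4.3 Learning a policy

Run Algorithm 1 for $N$ episodes. Given $0<u<N$, put
$$\eta=(u/N)^{1/(2+\omega)} .$$
Let $\hat V^\pi$ be the average of the $N$ outputs $Y^\pi$ for this $\eta$, each clipped to $[-\eta^{-1-\omega},\eta^{-1-\omega}]$.

**Theorem 4.4.**

(a) Let $\Pi$ be any finite class, let the initial states be i.i.d. from any law $\mu$, and take $u=\log(2|\Pi|/\zeta)$. With probability at least $1-\zeta$,
$$\sup_{\pi\in\Pi}\big|\hat V^\pi-\mathbb E_\mu V^\pi\big|\le e^{CT}\Big(\frac uN\Big)^{\frac1{2+1/\kappa+\delta}}.\tag{4.1}$$

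(b) If each initial state depends arbitrarily on the earlier episodes, the same holds with $\mu$ replaced by the empirical law of the initial states.

(c) Let $\Pi$ be a countable class of deterministic policies of Natarajan dimension $d_\Pi$, with i.i.d. initial states. Then (4.1) holds in expectation for $u=\log2+d_\Pi\log(N(H+1)A^2)$.

Theorem 4.4 has the following consequences.

- A maximizer of $\hat V^\pi$ is optimal in $\Pi$ up to twice the bound (4.1). With Lemmas 4.1 and 4.2, this gives the upper bounds of Section 2.1.
- By (b), the episodes may be consecutive pieces of one trajectory that is never reset.
- The states enter only through the numbers $\pi_m(a|s_m)$. The result therefore also holds when the learner and the policies see only a measurable function of the state.
- For the discount $\gamma=e^{-\beta\epsilon}$, draw $H$ with $\mathbb P(H=n)=(1-\gamma)\gamma^n$, and set $Y^\pi=0$ if $H\epsilon>T$. This estimates the normalized discounted value with error $e^{CT}\eta+e^{-\beta T}$. Optimizing $T$ gives $O(\eta^{\beta/(C+\beta)})$, which is again a polynomial rate.

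*Proof.* See Appendix D.

### 4.4 Lower bounds

Take $H=1/\epsilon$, three actions and a fixed initial state. The learner sees all states, may act adaptively, and may output a policy outside $\Pi$. It *succeeds* on a family of MDPs if, on each member, its output has value at least $\max_\Pi V^\pi-\eta$ with probability at least $2/3$.

**Theorem 4.5.**

(a) For each $\kappa>0$ there are $K,c>0$ with the following property. For all small $\eta$ and all $\epsilon\le\eta^{1/\kappa}$, there are a class with $|\Pi|\le\eta^{-2/\kappa}$ and a family of $\kappa$-slow MDPs with constant $K$ on which success requires
$$N\ge c\,\eta^{-2-1/\kappa}.$$
For $\kappa=\frac12$, these MDPs satisfy Assumption 2.1 with $L=1$.

(b) For each odd $k$ there are $\eta_k,c>0$ with the following property. For all small $\epsilon$, there are a class with $|\Pi|=\epsilon^{-2k}$ and a family of models (2.1) on which success at accuracy $\eta_k$ requires $N\ge c\,\epsilon^{-k}$. These models satisfy all of Assumption 2.1 with $L=1$, except (2.3).

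By (b), noise alone does not explain Theorem 4.4. Without slow variation, no bound polynomial in $1/\eta$, $1/\epsilon$ and $\log|\Pi|$ holds uniformly in the dimension.

*Proof.* See Appendix E.

## 5. Examples

**Additive control.** Let $\sigma=I$ and $\alpha(s,a)=b(s)+g_a$, where $b$ is any $C^1$ Lipschitz field on $\mathbb R^d$ and the $g_a$ are bounded constant vectors. The error is $O(N^{-1/4+\delta})$, uniformly in $d$, even if no two episodes come near each other.

**An underactuated vehicle.** A car with unit speed and noisy steering has $U_0=(\cos\vartheta,\sin\vartheta,0)$, $U_1=(0,0,1)$ and $u_1=a$. These fields are periodic and analytic, so the error is $O(N^{-1/2+\delta})$. This holds for bang-bang policies and for the indicator reward of any target set.

**No noise.** Let $s_{m+1}=(1-\epsilon)s_m+\epsilon a_m$ with $a_m\in\{0,1\}$ and $\epsilon<1$. By the rational root theorem, the $2^H$ action sequences lead to distinct endpoints. Rewarding one unknown endpoint forces $\Omega(2^H)$ episodes, so smooth coefficients alone are not enough.

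**Summary.** Slow variation of the response makes every policy class of moderate complexity learnable, and it determines the exponent. The guarantees are statistical: they do not address the search over $\Pi$. They require the agent to choose its own exploration. Their constants grow exponentially in the physical time $T$, but do not depend on the number of steps taken in that time.

## Appendix A. Proof of Lemma 4.1

Constants in this appendix depend only on $L$. Run the chain under action $0$, and let $v_m$ be the derivative of $s_m$ with respect to $s_0$ in a unit direction $v$. Then
$$v_{m+1}=v_m+\epsilon\,\partial_{v_m}b(s_m)+\sqrt\epsilon\,\partial_{v_m}\sigma(s_m)Z_m .$$
Hence $\mathbb E|v_{m+1}|^2\le(1+C\epsilon)\mathbb E|v_m|^2$. For $m\le1/\epsilon$, it follows that $\mathbb E|v_m|^2\le C$ and $\mathbb E|v_m-v|^2\le Cm\epsilon$. For $w\in C_b^1$ we have $\partial_vP^mw=\mathbb E[\nabla w(s_m)\cdot v_m]$, so
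$$\|\nabla P^mw-P^m\nabla w\|\le C\sqrt{m\epsilon}\,\|\nabla w\| .\tag{A.1}$$

Next we use a discrete form of the formula of Bismut and of Elworthy and Li (1994). Let $\|f\|\le1$. Differentiating the Gaussian density shows that $Pf\in C_b^1$ and $\partial_vPf(s_0)=\mathbb E[f(s_1)\Xi(s_0,v,Z_0)]$, where
$$\Xi(s,v,Z)=\epsilon^{-1/2}Z\cdot\sigma^{-1}(v+\epsilon\partial_vb)+Z^\top\sigma^{-1}(\partial_v\sigma)Z-\operatorname{tr}(\sigma^{-1}\partial_v\sigma).$$
The variables $\Xi_m=\Xi(s_m,v_m,Z_m)$ are martingale differences with $\mathbb E\Xi_m^2\le C/\epsilon$. For every $m<n\le1/\epsilon$,
$$\partial_vP^nf(s_0)=\mathbb E[\nabla P^{n-m}f(s_m)\cdot v_m]=\mathbb E[f(s_n)\Xi_m].$$
Averaging over $m$ and applying Cauchy–Schwarz gives
$$\|\nabla P^nf\|\le C(n\epsilon)^{-1/2}.\tag{A.2}$$

Shifting the mean of one step by $\theta\epsilon g_a$, with $0\le\theta\le1$, changes its density by at most $L^2\sqrt\epsilon$ in $L^1$. Also, for $w\in C_b^1$,
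$$B_aw(s)=\epsilon\int_0^1g_a(s)\cdot\mathbb E\nabla w\big(s+\epsilon b+\theta\epsilon g_a+\sqrt\epsilon\sigma Z\big)d\theta .$$
Therefore
$$\|B_a\|\le C\sqrt\epsilon,\qquad\|B_aw-\epsilon g_a\cdot P\nabla w\|\le C\epsilon^{3/2}\|\nabla w\|.\tag{A.3}$$
Part 1 of Definition 2.3 follows from the first bound for $n=1$, and from the second bound and (A.2) for $n\ge2$.

For part 2, let $j<h\le n/2$ and $w=P^{n-1-j}f$, so that $\|\nabla w\|\le C(n\epsilon)^{-1/2}$. We have $R_{a,n}(j)f=P^jB_aw$ and $R_{a,n}(0)f=B_aP^jw$. Each of these equals
$$\epsilon\,g_a\cdot P^{j+1}\nabla w+O\big(\epsilon\sqrt{h\epsilon}\,\|\nabla w\|\big),$$
the first by (A.3) and (2.3), and the second by (A.3) and (A.1). Since $h\epsilon\le h/n$, the constant polynomial $p=R_{a,n}(0)f(s)$ works. ∎

## Appendix B. Proof of Lemma 4.2

Let $\mathcal L=U_0+\frac12\sum_{i\ge1}U_i^2$, $G=\sum_iu_i(\cdot,a)U_i$ and $\mathcal L_a=\mathcal L+G$. Then $P=e^{\epsilon\mathcal L}$ and $P_a=e^{\epsilon\mathcal L_a}$.

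We use the following theorem (Kusuoka and Stroock, 1987; Kusuoka, 2003). Under Assumption 2.2, for any brackets $W_1,\dots,W_k$ of total weight $w$, there is a constant $C$ with
$$\|W_1\cdots W_ke^{t\mathcal L}f\|\le Ct^{-w/2}\|f\|,\qquad0<t\le1,\quad f\in C_c^\infty(\mathbb R^d).\tag{B.1}$$

Let $\mathcal U_w$ consist of the finite sums of operators $\varphi W_1\cdots W_k$ with $\varphi\in C_b^\infty$ and total weight at most $w$. Each element of $\mathcal U_w$ satisfies (B.1). The Leibniz rule gives $\mathcal U_w\mathcal U_{w'}\subset\mathcal U_{w+w'}$ and $[U_0,\mathcal U_w]\subset\mathcal U_{w+2}$, and hence $[\mathcal L,\mathcal U_w]\subset\mathcal U_{w+2}$. Define
$$G_1=G,\qquad G_{k+1}=\mathcal L_aG_k-G_k\mathcal L=[\mathcal L,G_k]+GG_k .$$
Then $G_k\in\mathcal U_{2k-1}$.

Let $f\in C_c^\infty$ with $\|f\|\le1$, and put $t_0=n\epsilon$. All spatial derivatives of $e^{t\mathcal L}f$ are bounded for $t\le1$, so Itô's formula justifies the differentiations below. The function $F(t)=e^{t\mathcal L_a}e^{(t_0-j\epsilon-t)\mathcal L}f$ satisfies
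$$F(\epsilon)-F(0)=B_aP^{n-1-j}f,\qquad F^{(k)}(t)=e^{t\mathcal L_a}G_ke^{(t_0-j\epsilon-t)\mathcal L}f .$$
For $j=0$, this gives $\|R_{a,n}(0)f\|\le C\int_0^\epsilon(t_0-t)^{-1/2}dt\le C'\sqrt{\epsilon/n}$, which is part 1.

Now let $j<h\le n/2$ and $q=\lceil\kappa\rceil$. Taylor's formula for $F$ gives
$$R_{a,n}(j)f=\sum_{k=1}^q\frac{\epsilon^k}{k!}F_k(j\epsilon)+O\big(\epsilon^{q+1}t_0^{-q-1/2}\big),\qquad F_k(t)=e^{t\mathcal L}G_ke^{(t_0-t)\mathcal L}f .$$
Each derivative of $F_k$ replaces the middle operator by its commutator with $\mathcal L$. So $\|F_k^{(q-k+1)}\|\le Ct_0^{-q-1/2}$ on $[0,t_0/2]$. Replace each $F_k$ by its Taylor polynomial of degree $q-k$. The result is a polynomial in $j$ of degree at most $q-1<\kappa$, and the total error is at most
$$C\epsilon(h\epsilon)^qt_0^{-q-1/2}=C\sqrt{\epsilon/n}\,(h/n)^q\le C\sqrt{\epsilon/n}\,(h/n)^\kappa .$$

Finally, for fixed $s$, only finitely many signed measures $R_{a,n}(j)(s,\cdot)$ occur. Any measurable $f$ with $\|f\|\le1$ can be approximated in $L^1$ of their total variations by $C_c^\infty$ functions bounded by $1$. The distance of a finite sequence from the polynomials of a given degree is continuous, so both parts extend to such $f$. ∎

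## Appendix C. Proof of Theorem 4.3

Fix $\pi$ and $s_0=s$. Since $T\ge1$, constant factors are absorbed into $e^{CT}$.

### C.1 The weights

Let $L_0,\dots,L_q$ be the Lagrange basis for the nodes $0,\dots,q$. Let $m^+$ be the start of $I_1$, and put $x=(m-m^+)/h\in(-1,0]$. Define
$$\lambda_i=L_i(x+1/h)-L_i(x),\qquad w_{m,h}(I_i)=\sum_{i'\ge i}\lambda_{i'} .$$
Then $|\lambda_i|\le C_q/h$ and $\sum_i\lambda_i=0$. Given $p$ of degree less than $q$, choose $Q$ of degree at most $q$ with $Q(j+1)-Q(j)=p(j)$. Interpolation gives $p(m)=\sum_i\lambda_i\,(Q(m^++ih)-Q(m^+))$, which is (3.1). For $h=1$, the formula gives weight $1$ to $\{m\}$ and $0$ to all other blocks.

If $1<h\le h^*(\ell)$, the blocks of $X_h(m)$ lie in $[m,m+(q+1)h)$, and $(q+1)h\le\bar\ell/2$. Thus, in every term of $S_k$, the blocks used by the $i$-th factor lie in $[m_i,m_{i+1})$.

Let $\tilde P_i(\rho)=\sum_kb_{ik}\rho^k$ be the shifted Legendre polynomials. They satisfy $|\tilde P_i|\le1$ on $[0,1]$ and $|b_{ik}|=\binom ik\binom{i+k}k\le8^i$. Orthogonality gives $\chi_k=\sum_{i\le J}(2i+1)b_{ik}\tilde P_i$, so
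$$|\chi_k|\le(J+1)^28^J\le32^J\quad\text{on }[0,1].\tag{C.1}$$

### C.2 Three summation bounds

For any $C_0,\nu>0$ there is $\lambda$ such that, with the $\ell_i$ ranging over powers of two,
$$\sum_{k\ge0}\ \sum_{\ell_1+\dots+\ell_k\le n}\ \prod_{i=1}^kC_0\big(\ell_i\epsilon+(\ell_i\epsilon)^\nu\big)\le2e^{\lambda n\epsilon}.\tag{C.2}$$
Indeed, by dominated convergence, $\sum_{t\in2^{\mathbb Z}}C_0(t+t^\nu)e^{-\lambda t}\le\frac12$ for large $\lambda$. Insert the factor $e^{\lambda\epsilon(n-\sum\ell_i)}\ge1$ and sum the geometric series.

Next, let $\tilde B_m=\sum_a\beta_{m,a}(\cdot)B_a$ with $\sum_a|\beta_{m,a}|\le1$. For a gap $n'\in[\ell,2\ell)$, part 1 of Definition 2.3 gives $\|\tilde B_mP^{n'-1}\|\le K\sqrt{\epsilon/\bar\ell}$. There are $\ell$ such gaps, and $\ell\sqrt{\epsilon/\bar\ell}\le\ell\epsilon+\sqrt{\ell\epsilon}$. Expand as in (2.4) and apply (C.2). For every $M\ge1$,
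$$\prod_{m=0}^{n-1}(P+z\tilde B_m)=\sum_jz^jQ_j\qquad\text{with}\qquad\sum_jM^j\|Q_j\|\le2e^{C_Mn\epsilon}.\tag{C.3}$$

A *pattern* is a finite sequence of types $(\ell_i,h_i)$ with $\sum\ell_i\le H$. It is *kept* if $\prod c(\ell_i,h_i)\le\Lambda$. The gaps determine the times, so at most $\prod\ell_i$ tuples $(m_i)$ belong to a given pattern. For $\beta\in\{\frac12,1\}$, $\beta'>\beta$ and any $C_0$,
$$\sum_{\text{kept patterns}}\ \prod_i\frac{C_0(\ell_i/h_i)^\beta}{p_{h_i}}\le e^{CT}\Lambda^{\beta'}.\tag{C.4}$$
To prove this, insert the factor $(\Lambda/\prod c)^{\beta'}\ge1$ and sum over all patterns. Put $y=\bar\ell/h$ and $t=\bar\ell\epsilon$. Since $1/(h\epsilon)=y/t$, we have $1/p_h\le Cy^{(\beta'-\beta)/2}t^{-\nu}$ with $\nu=\beta'/(8\kappa)$. Hence
$$\frac{(\ell/h)^\beta}{p_h\,c(\ell,h)^{\beta'}}\le C(\ell/\bar\ell)^\beta\,t^\nu\,y^{-(\beta'-\beta)/2}.$$
The sum over $h$ is at most $C(\ell\epsilon+(\ell\epsilon)^\nu)$, and (C.2) applies.

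### C.3 The mean

Given $\rho$ and all labels, the states form a Markov chain. Its operator at step $m$ is
$$P+\rho\sum_{I\ni m}p_{|I|}B_{\xi_I}.\tag{C.5}$$
Therefore
$$\Phi_k(\rho):=\mathbb E\big[A\pi_H(a_H|s_H)r_HS_k\,\big|\,\rho\big]=\mathbb E[r^\pi(s_H)S_k\mid\rho]=\sum_j\Phi_{k,j}\rho^j$$
is a polynomial in $\rho$.

**The coefficient $\Phi_{k,k}$.** The sum $S_k$ is a linear combination of monomials $\prod_i\Omega_i$, where
$$\Omega_i=\pi_{m_i}(\xi_{I_i}|s_{m_i})-\mathbf 1\{\xi_{I_i}=0\},\qquad I_i\subset[m_i,m_{i+1}).$$
Given the labels, the expectation of $r^\pi(s_H)\prod_i\Omega_i$ is a product of the operators (C.5), with a multiplication by $\Omega_i$ at each time $m_i$. Expand it in $\rho$. Each power of $\rho$ is an insertion of some $p_{|I|}B_{\xi_I}$ at a step of $I$.

At every state, $\Omega_i$ averages to zero over $\xi_{I_i}$. So a term survives the average over the labels only if each of the disjoint blocks $I_i$ supplies an insertion. In degree $k$, each supplies exactly one, and there are no others. Using $B_0=0$, we obtain
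$$\Phi_{k,k}=\sum_{(m_i),(h_i)\text{ kept}}P^{m_1}\prod_{i=1}^kD_{\ell_i,h_i}(m_i,n_i)\,r^\pi(s).\tag{C.6}$$
Here $D_{\ell,h}$ is formed from the operators
$$D_h(m,n)=\sum_a\pi_m(a|\cdot)\sum_Iw_{m,h}(I)\sum_{j\in I}R_{a,n}(j-m)$$
in the same way as $X_{\ell,h}$ is formed from the $X_h$. The sum over $h$ telescopes: $\sum_hD_{\ell,h}=D_1=B_m^\pi P^{n-1}$. Without the budget, (C.6) would thus be exactly the $k$-th term of (2.4).

**The discarded terms.** For $n\ge\ell$ and $j<\bar\ell$, we have $R_{a,n}(j)=R_{a,\bar\ell}(j)P^{n-\bar\ell}$. For $1<h\le h^*(\ell)$, apply part 2 of Definition 2.3 with $\bar\ell$ in place of $n$, on the window of length $(q+1)h$. By (3.1) the polynomial cancels, so
$$\|D_h-D_1\|\le C\sqrt{\epsilon/\bar\ell}\,(h/\bar\ell)^\kappa .$$
Together with part 1 and $h^*(\ell)\ge\bar\ell/(4q+4)$, this gives, for every type,
$$\|D_{\ell,h}\|\le C\sqrt{\epsilon/\bar\ell}\,(h/\bar\ell)^\kappa .$$

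Fix $0<\kappa'<\kappa$. A pattern that is not kept has $(\prod c/\Lambda)^{\kappa'}>1$. Moreover,
$$\ell\sum_h\sqrt{\epsilon/\bar\ell}\,(h/\bar\ell)^\kappa c(\ell,h)^{\kappa'}\le C\big(\ell\epsilon+(\ell\epsilon)^{1/4}\big).$$
By (C.2), these patterns contribute at most $e^{CT}\Lambda^{-\kappa'}$ in total. By (C.3), the terms of (2.4) with $k>J$ contribute at most $e^{C_MT}M^{-J}$. Hence
$$\Big|V^\pi(s)-\sum_{k\le J}\Phi_{k,k}\Big|\le e^{CT}\Lambda^{-\kappa'}+e^{C_MT}M^{-J}.\tag{C.7}$$

**The higher coefficients.** For one monomial and fixed labels, apply (C.3) on each of the $k+1$ intervals into which $m_1,\dots,m_k$ cut $[0,H)$. Since $|\Omega_i|\le1$, the absolute coefficients of $\rho^j$, weighted by $M^j$, sum to at most $2^{k+1}e^{C_MT}$. The monomials of one pattern have total absolute weight at most $\prod_iC\ell_i/(h_ip_{h_i})$ in $S_k$. So (C.4) with $\beta=1$ and $\beta'=2$ gives
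$$\sum_{k,j}M^j|\Phi_{k,j}|\le e^{C_MT}\Lambda^2 .$$
Now
$$\mathbb EY^\pi=\sum_{k\le J}\Big(\Phi_{k,k}+\sum_{j>J}\Phi_{k,j}\int_0^1\chi_k(\rho)\rho^jd\rho\Big).$$
With (C.1) and (C.7), this yields
$$|\mathbb EY^\pi-V^\pi(s)|\le e^{CT}\Lambda^{-\kappa'}+e^{C_MT}\Lambda^2(32/M)^J.\tag{C.8}$$

### C.4 The second moment

Fix a pattern of length $k$. In each factor $X_{\ell_i,h_i}$, choose one of its at most two terms $X_{h_i'}$, where $h_i'\in\{h_i,2h_i\}$. Define $\Sigma_0=1$ and
$$\Sigma_i(m)=\sum_{m'\ge0:\ \ell_i\le m-m'<2\ell_i}\Sigma_{i-1}(m')X_{h_i'}(m').$$
The corresponding part of $S_k$ is $\pm\Sigma_k(H)$.

Let $\mathcal F_m$ be generated by $\rho$, the states $s_0,\dots,s_m$, and the labels of the blocks that start before $m$. All other labels are independent of $\mathcal F_m$. By Section C.1, $\Sigma_i(m)$ is $\mathcal F_m$-measurable. Write $h=h_i'$ and group the sum by blocks:
$$\Sigma_i(m)=\sum_I\Delta_I,\qquad\Delta_I=\frac A{p_h}\sum_{m'}w_{m',h}(I)\,\Sigma_{i-1}(m')\big(\pi_{m'}(\xi_I|s_{m'})-\mathbf 1\{\xi_I=0\}\big).$$
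If $I$ starts at $m_I$, only times $m_I-qh<m'\le m_I$ contribute, because the blocks are borrowed from the future. Hence $\mathbb E[\Delta_I\mid\mathcal F_{m_I}]=0$, and $\Delta_I$ is $\mathcal F_{m_I+1}$-measurable. The $\Delta_I$ are therefore orthogonal.

There are at most $2\ell_i/h$ blocks. Each $\Delta_I$ has at most $qh$ terms, with weights of size $C/h$. Since $p_{2h_i}\ge p_{h_i}$,
$$\sup_m\|\Sigma_i(m)\|_{L^2}\le\frac{C\sqrt{\ell_i/h_i}}{p_{h_i}}\sup_m\|\Sigma_{i-1}(m)\|_{L^2}.$$
Sum over the at most $2^k$ choices and over the kept patterns. By (C.4) and (C.1), for any $\beta'>\frac12$,
$$\|Y^\pi\|_{L^2}\le e^{CT}32^J\Lambda^{\beta'}.\tag{C.9}$$

### C.5 Choice of parameters

Take $\delta_1>0$, $M=32^{1+1/\delta_1}$ and $\Lambda=\eta^{-1/\kappa'}$. Let $J$ be the least integer with $32^J\ge(\Lambda^2/\eta)^{\delta_1}$. Then (C.8) is at most $e^{CT}\eta$. By (C.9),
$$\mathbb E(Y^\pi)^2\le e^{CT}\eta^{-2\beta'/\kappa'-2\delta_1(1+2/\kappa')}.$$
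This is at most $e^{CT}\eta^{-\omega}$ when $\kappa'$ is close to $\kappa$, $\beta'$ is close to $\frac12$, and $\delta_1$ is small. ∎

## Appendix D. Proof of Theorem 4.4

Let $v=e^{CT}\eta^{-\omega}$ be the second moment bound of Theorem 4.3, and let $\bar Y^\pi$ be $Y^\pi$ clipped at $b=\eta^{-1-\omega}$. Clipping changes the conditional mean by at most $v/b=e^{CT}\eta$.

The centered outputs are martingale differences bounded by $2b$, with conditional variance at most $v$. In (a) we center given the earlier episodes, and in (b) also given the current initial state. By Bernstein's inequality for martingales (Freedman, 1975), with probability at least $1-2e^{-u}$ their average has absolute value at most
$$\sqrt{2vu/N}+\frac{4bu}{3N}\le e^{CT}\eta .$$
A union bound over $\Pi$ proves (a) and (b).

For (c), Natarajan's lemma (1989) says that $\Pi$ has at most $(nA^2)^{d_\Pi}$ restrictions to $n$ points. So, given the data, the vector of the $N$ outputs takes at most $e^u/2$ values as $\pi$ varies. Let $\mathbb E_N$ denote the sample average, and put $Q=\mathbb E\sup_\pi\mathbb E_N(\bar Y^\pi)^2$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
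$$\mathbb E\sup_\pi|\mathbb E_N\bar Y^\pi-\mathbb E\bar Y^\pi|\le2\sqrt{2uQ/N},\qquad Q\le v+2\sqrt{2ub^2Q/N}.$$
Since $ub^2/N=\eta^{-\omega}\le v$, the second inequality gives $Q\le10v$. The first bound is then at most $e^{CT}\eta$. ∎

## Appendix E. Proof of Theorem 4.5

### E.1 The instances

Let the actions be $\{-1,0,1\}$, let $s=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, and let $s_0=0$. Fix an odd $k$, $\beta\in(0,1]$ and $\epsilon,\tau\le\frac14$. Put $\phi(z)=\beta\sin(z/\sqrt\tau)$.

Instance $(i,j)$ is the model (2.1) with
$$\sigma=I,\qquad\alpha(s,a)=a\,\phi(y_j)\,e_i ,$$
where $e_i$ is the $i$-th coordinate vector of $x$. Its reward is Bernoulli with mean $\psi(x_i)$. Here $\psi$ takes values in $[\frac14,\frac34]$ and satisfies
$$\Psi(z):=\mathbb E\psi(z+Z)=\tfrac12+c_k\sin^kz,\qquad Z\sim N(0,1).$$
Such a $\psi$ exists for a small $c_k\in(0,\frac14]$, because Gaussian convolution is invertible on trigonometric polynomials.

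Let $\Pi$ consist of the $d_2$ policies $\pi^j(s)=\operatorname{sign}\phi(y_j)$. For an episode, write $z_j=\epsilon\sum_{m<H}a_m\phi(y_{m,j})$. In instance $(i,j)$, the policy $\pi^j$ has value $\mathbb E\Psi(z_j)$, where $z_j\in[0,1]$ and
$$\mathbb Ez_j\ge\beta\epsilon\sum_{m<H}\mathbb E\sin^2(y_{m,j}/\sqrt\tau)=\frac{\beta\epsilon}2\sum_{m<H}\big(1-e^{-2m\epsilon/\tau}\big)\ge\frac\beta4 .$$
Since $\sin z\ge z/2$ on $[0,1]$, Jensen's inequality gives
$$\max_\Pi V^\pi\ge\tfrac12+2\eta,\qquad\eta:=\tfrac12c_k(\beta/8)^k .$$

### E.2 The information in an episode

Let $\mathbb Q_0$ be the law of the transcript of $N'$ episodes when the drift is zero and the rewards are fair coins. Let $\mathbb Q_j$ be the same law, except that each reward has mean $\Psi(z_j)$.

We first show that a large $d_1$ hides the index $i$. As reference measure, take the driftless law of the states times counting measure on actions and rewards. The transcript of instance $(i,j)$ then has density $\mathcal A\,\Gamma_i$. Here $\mathcal A\le1$ is the product of the learner's action probabilities, and
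$$\Gamma_i=\prod_{\text{episodes}}\exp\Big(\sum_{m<H}\big[\theta_m(x_{m+1,i}-x_{m,i})-\tfrac\epsilon2\theta_m^2\big]\Big)\,\psi(x_{H,i})^{r_H}\big(1-\psi(x_{H,i})\big)^{1-r_H},$$
with $\theta_m=a_m\phi(y_{m,j})$.

Fix $y$, the actions and the rewards. The $\Gamma_i$ are then i.i.d., with second moment at most $e^{N'}$ and mean $\prod\Psi(z_j)^{r_H}(1-\Psi(z_j))^{1-r_H}$. This mean times $\mathcal A$ is the density of $\mathbb Q_j$. There are at most $6^{N'(H+1)}$ sequences of actions and rewards. So the average of the transcript laws over $i$ is within $6^{N'(H+1)}e^{N'/2}d_1^{-1/2}$ of $\mathbb Q_j$ in total variation, for every learner.

Next, the chain rule gives $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_j)\le3\sum_{\text{episodes}}\mathbb E_0z_j^{2k}$. Whatever the actions are,
$$\frac1{d_2}\sum_jz_j^{2k}\le\epsilon^{2k}\sum_{m_1,\dots,m_{2k}}\Big|\frac1{d_2}\sum_j\prod_{l}\phi(y_{m_l,j})\Big| .$$
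The products are i.i.d. in $j$, so the right side has expectation at most
$$\iota:=\beta^{2k}\Big(\epsilon^{2k}\sum_{\mathbf m}|\mathcal K(\mathbf m)|+d_2^{-1/2}\Big),\qquad\mathcal K(\mathbf m)=\mathbb E\prod_{l=1}^{2k}\sin(y_{m_l,1}/\sqrt\tau).$$
Take $d_1$ large enough. By Pinsker's inequality, whenever $N'\le1/(6\iota)$, the mixture of all instances is within $\sqrt{3N'\iota/2}+0.01\le0.51$ of $\mathbb Q_0$.

Suppose a learner succeeds with $N$ episodes. Run its output for $N_1=\lceil5/\eta^2\rceil$ more episodes, and consider the event that their mean reward exceeds $\frac12+\frac\eta2$. By Hoeffding's inequality, this event has probability below $0.09$ under $\mathbb Q_0$, and above $\frac23\cdot0.91>0.6$ in every instance. Therefore
$$N+\lceil5/\eta^2\rceil>\frac1{6\iota}.\tag{E.1}$$

### E.3 Proof of (a)

Take $k=1$, $\beta=16\eta/c_1$, $\tau=\beta^{1/\kappa}$ and $d_2=\lceil\tau^{-2}\rceil$. For small $\eta$, we have $\epsilon\le\tau\le\frac14$ and $d_2\le\eta^{-2/\kappa}$. The product formula for sines gives $0\le\mathcal K(m,m')\le\frac12e^{-|m-m'|\epsilon/(2\tau)}$. Hence
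$$\iota\le\beta^2\big(\tfrac12(\epsilon+4\tau)+\tau\big)\le4\beta^2\tau ,$$
and (E.1) gives $N\ge c\eta^{-2-1/\kappa}$.

It remains to check that the instances are slow. For $\kappa=\frac12$, the function $\phi$ is $1$-Lipschitz, so Assumption 2.1 holds with $L=1$.

For general $\kappa$, put $t_0=n\epsilon\le1$. Since $P=e^{\epsilon\Delta/2}$, we have $R_{a,n}(m)f=F(m\epsilon)$, where
$$F(t)=e^{t\Delta/2}\,\mathcal S\,e^{(t_0-t)\Delta/2}f,\qquad\mathcal Sw(s)=\epsilon a\phi(y_j)\int_0^1\partial_{x_i}w\big(s+\theta\epsilon a\phi(y_j)e_i\big)d\theta .$$
The operator $\mathcal S$ commutes with every partial derivative except $\partial_{y_j}$. So each derivative of $F$ takes a commutator with $\frac12\partial_{y_j}^2$. For $t\le t_0/2$, a spatial derivative costs:

- $Ct_0^{-1/2}$ when it falls on $e^{(t_0-t)\Delta/2}f$;
- $\tau^{-1/2}$ when it falls on $\phi$ or one of its derivatives;
- $C\epsilon(\tau t_0)^{-1/2}$ when it falls on the shift.

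Each cost is at most $C(\tau t_0)^{-1/2}$. Therefore $\|F^{(l)}(t)\|\le C_l\beta\sqrt{\epsilon/n}\,(\tau t_0)^{-l}$ for all $l\ge0$.

The case $l=0$ is part 1 of Definition 2.3. For part 2, use either the zero polynomial or the Taylor polynomial of degree $q-1$. The error on a window of $h$ steps is at most
$$C\beta\sqrt{\epsilon/n}\,\min\Big\{1,\Big(\frac h{n\tau}\Big)^q\Big\}\le C\beta\sqrt{\epsilon/n}\,\Big(\frac h{n\tau}\Big)^\kappa=C\sqrt{\epsilon/n}\,(h/n)^\kappa ,$$
with $C$ depending only on $\kappa$.

### E.4 Proof of (b)

Take $\beta=1$, $d_2=H^{2k}$ and $\eta_k=\frac12c_k8^{-k}$. As $\tau\to0$, the angles $y_{m,1}/\sqrt\tau$ for $1\le m<H$ become independent and uniform modulo $2\pi$, while the sine at $m=0$ is zero. So $\mathcal K(\mathbf m)\to0$ unless every index in $\mathbf m$ occurs an even number of times. There are at most $(2k-1)!!\,H^k$ such tuples. For small $\tau$ we obtain $\iota\le C_k\epsilon^k$, and (E.1) gives $N\ge c\,\epsilon^{-k}$ for small $\epsilon$. ∎
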